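# Near-Optimal Call and Sample Complexity of Expected Hypervolume Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator used for multi-objective design should produce batches whose members complement one another. Hypervolume Fine-Tuning (HVFT; Guevara et al., 2026) pursues this goal by maximizing the expected hypervolume of $n$ samples minus $\alpha$ times the KL divergence from a pretrained model. Its convergence theorem assumes exact rewards and an exact scalar-reward solver, and bounds the number of solver calls by $\tilde O(n^2W/\alpha)$, where $W$ bounds the hypervolume.

We give an accelerated method that reaches accuracy $\varepsilon$ with $\tilde O(\min\{\sqrt{nW/\alpha},\,nW/\varepsilon\})$ calls. It tolerates an inexact solver and builds all its rewards from $\tilde O(nW/\varepsilon)$ samples in total. The main observation is that the curvature of expected hypervolume is controlled by the value of its own linearization, so truncating the linearization makes momentum safe.

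We also prove lower bounds that hold with two objectives. Up to logarithms, the number of calls is optimal among all methods that access the pretrained model through fine-tuning calls and polynomially many samples. For $\alpha\lesssim W$, the number of samples is likewise optimal among methods that output a mixture of at most a small multiple of $nW/\alpha$ generators.

## 1 Introduction

Design problems in the sciences rarely have a single objective, and the right compromise is often chosen only after candidates have been inspected. It is therefore natural to judge a generator by a batch of its samples. Guevara et al. (2026) do so with the expected hypervolume of $n$ independent samples. Their algorithm, HVFT, optimizes this criterion by mirror ascent, and each step is one run of a scalar-reward fine-tuning solver.

Their main theorem gives geometric convergence with contraction factor $L_n/(L_n+\alpha)$, where $L_n=n(n-1)C^M/4$ and $C^M$ is the volume of the objective box. The guaranteed number of runs thus grows quadratically in $n$ and linearly in $1/\alpha$. The theorem does not cover sampled rewards or approximate solvers, and it has no accompanying lower bound. This leads to the question:

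> *How many fine-tuning runs, and how many samples, does it take to maximize expected hypervolume?*

We answer it with an accelerated method, A-HVFT, and two lower bounds. In the table, $W=C^M$ is always admissible for the upper bounds, and logarithmic factors are omitted.

| Method | Solver calls | Samples | Solver |
|---|---|---|---|
| HVFT (Guevara et al., 2026) | $n^2W/\alpha$ | exact expectations | exact |
| Generic acceleration in total variation | $n\sqrt{W/\alpha}$ | exact expectations | exact |
| **A-HVFT** (Theorem 2) | $\min\{\sqrt{nW/\alpha},\,nW/\varepsilon\}$ | $nW/\varepsilon$ | inexact |
| **Lower bounds** (under the conditions of Theorem 3) | $\min\{\sqrt{nW/\alpha},\,nW/\varepsilon\}$ | $nW/\varepsilon$ | exact |

Our contributions are these:

- We prove a self-bounding curvature inequality for expected hypervolume. In the exact setting it gives last-iterate convergence with contraction factor $1-\Omega(\sqrt{\alpha/(nW)})$.
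- We show that the number of calls is preserved with sampled rewards and an inexact solver. The total sample size depends on $\alpha$ only logarithmically, and not at all on the design space or the pretrained model.
- We prove information-theoretic lower bounds on calls and samples. They allow arbitrary rewards and unlimited computation.

## 2 Related work

We review guarantees for distributional fine-tuning and then the optimization ideas we use.

**Fine-tuning for distributional objectives.**

*Sequential methods.* Flow Density Control (De Santi et al., 2025) reduces a nonlinear utility to a sequence of KL-proximal problems. It gives rates for exact updates and asymptotic convergence for noisy ones. HVFT applies this framework to expected hypervolume and is the closest earlier work. The objective, its coverage representation, its first variation, and the existence of a maximizer are all due to Guevara et al. (2026).

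*Single-stage methods.* Another approach calibrates a reward on pretrained samples and then fine-tunes once. It has been developed for CVaR (Wang et al., 2026), for structured utilities (Bobrin et al., 2026), and for max@$k$, the one-objective case of expected hypervolume (Matrenok et al., 2026). Theorem 3 shows that with two objectives, a single stage can require exponentially many samples in $nW/\alpha$.

**Methodological foundations.**

*Acceleration.* Our iteration and its potential follow the estimate-sequence schemes of Nesterov (2005) and Tseng (2008). These use smoothness in a norm. In total variation the smoothness constant has order $n^2W$, which gives the second row of the table. Smoothness relative to entropy (Lu et al., 2018) holds with a constant of order $nW$, as we show. However, relative smoothness alone does not in general permit acceleration (Dragomir et al., 2022).

*Truncation.* Truncating a linear model at a known bound on the objective comes from Polyak's step size and from Asi and Duchi (2019). Chadha et al. (2022) combine it with acceleration under norm smoothness. Allen-Zhu and Orecchia (2019) use coordinatewise gradient truncation to accelerate positive linear programs. Here truncation serves to lower the effective smoothness constant from $n^2W$ to $nW$.

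*Sampling.* Averaged first variations and mixtures of Gibbs distributions appear in particle dual averaging (Nitanda et al., 2021) and entropic fictitious play (Chen et al., 2023; Nitanda et al., 2023). Our line search uses the harmonic-mean identity (Newton and Raftery, 1994). The sample lower bound uses Assouad's method (Tsybakov, 2009).

## 3 Accelerated Hypervolume Fine-Tuning

Let $p_0$ be a pretrained distribution on $\mathcal X$, let $\mathbf r:\mathcal X\to\mathbb R^M$ be measurable, and let $\mathbf r^{\rm ref}$ be a reference point. As in Guevara et al. (2026), each coordinate of $\mathbf r-\mathbf r^{\rm ref}$ is at most $C$. We take $n\ge2$, since the case $n=1$ is linear. We write $\langle g,q\rangle=\mathbb E_q[g]$ and $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$.

### 3.1 Expected hypervolume and the cost of optimizing it

Let $F(p)$ be the expected hypervolume of $n$ independent draws from $p$. For $\alpha>0$, the objective is
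$$G(p)=F(p)-\alpha\,\mathrm{KL}(p\|p_0).$$
Put $\phi(s)=1-(1-s)^n$ and $S_p(u)=\Pr_{X\sim p}(\mathbf r(X)\succeq u)$. All integrals in $u$ are over $u\succeq\mathbf r^{\rm ref}$. We use three facts from Guevara et al. (2026, Appendices A.1–A.3):

1. $F(p)=\int\phi(S_p(u))\,du$, and so $F$ is concave.
2. A first variation of $F$ at $p$ is $n$ times the expected marginal hypervolume contribution against $n-1$ draws from $p$. Equivalently, it is $f_p(x)=\int\phi'(S_p(u))\,\mathbf 1\{\mathbf r(x)\succeq u\}\,du$.
3. $G$ has a unique maximizer $p^\star$. We write $G^\star=G(p^\star)$.

Let $W$ be any known bound with $W\ge\sup_pF(p)$. The choice $W=C^M$ is valid, but $W$ can be much smaller. Define
$$\kappa=nW/\alpha .$$
After enlarging $W$ if necessary, we assume $\kappa\ge1$.

For a bounded reward $g$, the maximizer of $\langle g,q\rangle-\alpha\mathrm{KL}(q\|p_0)$ is the tilt $\pi[g]\propto p_0e^{g/\alpha}$. A **call** $\mathrm{Solve}(g)$ returns a generator $q$ with
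$$\mathrm{KL}(q\|\pi[g])\le\zeta .$$
Equivalently, $q$ is $\alpha\zeta$-optimal for that scalar-reward problem. We count calls, and we count samples drawn from $p_0$ and the returned generators.

### 3.2 The tangent reward and its truncation

Define the **tangent reward**
$$a_p(x)=F(p)+f_p(x)-\langle f_p,p\rangle .$$
It is the HVFT reward plus a constant, chosen so that $q\mapsto\langle a_p,q\rangle$ is the linearization of $F$ at $p$.

**Proposition 1 (Curvature of expected hypervolume).** *Let $p,q,q',\mu$ be distributions.*

*(i) $0\le\langle a_p,q\rangle-F(q)\le4nW\,H^2(p,q)$.*

*(ii) If $\theta\in(0,1)$ and $\nu=(1-\theta)\mu+\theta q$, then*
$$F\big((1-\theta)\mu+\theta q'\big)\ge(1-\theta)F(\mu)+\theta\langle a_\nu,q'\rangle-8n\theta^2\big(W+\langle a_\nu,q'\rangle\big)H^2(q,q').$$

Since $H^2\le\mathrm{KL}$, part (i) already allows $4nW$ in place of $L_n$ in the theorem of Guevara et al. (2026), with no change to their algorithm.

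Part (ii) has the factor $\theta^2$ needed for acceleration. Its coefficient involves $\langle a_\nu,q'\rangle$, which can be as large as $nW$. But $F\le W$, so such large values of the linearization are uninformative. We therefore replace $a_\nu$ by $ca_\nu+(1-c)W$, which still gives an upper bound on $F$. We choose $c\in[0,1]$ so that the next generator satisfies $\langle a_\nu,q'\rangle=O(W)$ whenever $c>0$.

### 3.3 Sequential fine-tuning via truncated tangent rewards

The algorithm keeps a running reward $g_k$ and a weighted archive $\mu_k$ of past samples. Let $L=\lceil\kappa\rceil$ and $\ell=\lceil\log_2(L+2)\rceil$.

**Algorithm 1: A-HVFT.** *Parameters:* momentum $\theta$, batch size $B$, test size $\lambda$, iterations $K$.

Throughout, $\hat q_k$ is the empirical distribution of $B$ fresh samples from $q_k$. Set $g_0\equiv W$, $q_0=\bar q_0=p_0$ and $\mu_0=\hat q_0$. For $k=0,\dots,K-1$:

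1. Put $\nu_k=(1-\theta)\mu_k+\theta\hat q_k$ and $a=a_{\nu_k}$. For $c\in[0,1]$, define
$$g^c=(1-\theta)g_k+\theta\big(ca+(1-c)W\big).$$
2. To *test* an index $j\in\{0,\dots,L\}$, draw $\lambda$ samples from $\mathrm{Solve}\big(g^{j/L}+\alpha\log(1+a/W)\big)$. Label $j$ *high* if their mean of $W/(W+a)$ is at most $1/4$, and *low* otherwise.
3. Label $-1$ low and $L+1$ high. By bisection, using at most $\ell$ tests, find $j$ such that $j-1$ is low and $j$ is high. Put $c=\min\{j/L,1\}$.
4. Set $g_{k+1}=g^c$ and $q_{k+1}=\mathrm{Solve}(g_{k+1})$. Update
$$\mu_{k+1}=(1-\theta)\mu_k+\theta\hat q_{k+1},\qquad\bar q_{k+1}=(1-\theta)\bar q_k+\theta q_{k+1}.$$

Return the last generator $q_K$ or the mixture $\bar q_K$.

**Theoretical guarantee.** We first treat the setting of Guevara et al. (2026). In the *exact version* of Algorithm 1, $\zeta=0$, $\hat q_k=q_k$, and the tests use exact means.

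**Theorem 1 (Accelerated convergence).** *Run the exact version with $\theta=1/(34\sqrt\kappa)$. Each iteration makes at most $\ell+1$ calls, and for all $k\ge0$,*
$$\alpha\,\mathrm{KL}(p^\star\|q_k)+G^\star-G(\bar q_k)\le(1-\theta)^kW,\qquad G^\star-G(q_k)\le10\kappa(1-\theta)^kW.$$

The next theorem removes both exactness assumptions.

**Theorem 2 (Sampled rewards and inexact solver).** *Let $0<\varepsilon\le W$, put $\gamma=\varepsilon/(2400nW)$, and suppose $\zeta\le\gamma/150$. Run Algorithm 1 with*
$$\theta=\max\Big\{\frac1{34\sqrt\kappa},\gamma\Big\},\quad\lambda=\Big\lceil288\log\frac{2\ell}\gamma\Big\rceil,\quad B=\Big\lceil\frac{\lambda\theta}\gamma\Big\rceil,\quad K=\Big\lceil\frac1\theta\log\frac1\gamma\Big\rceil.$$
*Then*
$$\mathbb E\big[G^\star-G(\bar q_K)\big]\le\varepsilon,\qquad\alpha\,\mathbb E\,\mathrm{KL}(p^\star\|\pi[g_K])\le\varepsilon .$$
*With $\Lambda=\log(2\kappa nW/\varepsilon)$, the algorithm uses*
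$$O\Big(\min\Big\{\sqrt\kappa,\frac{nW}\varepsilon\Big\}\Lambda^2\Big)\text{ calls}\qquad\text{and}\qquad O\Big(\frac{nW}\varepsilon\Lambda^3\Big)\text{ samples.}$$

This also covers the unpenalized objective. For $\rho\ge1$, taking $\alpha=\varepsilon/\rho$ gives
$$\mathbb EF(\bar q_K)\ge\sup\{F(p):\mathrm{KL}(p\|p_0)\le\rho\}-2\varepsilon$$
with $\tilde O(\sqrt{nW\rho/\varepsilon})$ calls.

**Practical implementation.** The measure $\nu_k$ has finite support, so $a_{\nu_k}(x)$ is a finite computation from $\mathbf r(x)$ and the archived objective values. No reward contains the log-density ratio that the HVFT update needs when $\alpha>0$. To sample from $\bar q_K$, one picks a stored generator at random according to the mixture weights.

## 4 Lower bounds

**Access model.** A *fine-tuning method* is a randomized adaptive procedure that knows everything about the instance except $p_0$. It makes at most $Q$ calls to the exact solver, with arbitrary bounded rewards. It draws at most $N$ samples from $p_0$ and the returned generators. It outputs a mixture $\bar q$ of at most $J$ of these distributions, with weights of its choice.

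A tilt of a tilt of $p_0$ is again a tilt of $p_0$. The model therefore contains HVFT with Monte Carlo rewards and any step sizes, as well as Algorithm 1.

### 4.1 Calls and samples

**Theorem 3 (Lower bounds).** *There is an absolute constant $c_0>0$ with the following property. Fix $n\ge2$, $\alpha,W>0$, $Q,N,J\ge1$, and a fine-tuning method. Consider instances with $M=2$, finite $\mathcal X$ and $\sup_pF(p)\le W$.*

*(a) If $Q^2\log(nNQ)\le c_0\kappa$, then on some instance*
$$\mathbb E[G^\star-G(\bar q)]\ge\frac{c_0\,nW}{n+Q}.$$

*(b) If $n+J\le c_0\kappa$, then on some instance*
$$\mathbb E[G^\star-G(\bar q)]\ge\frac{c_0\,nW}{n+J+N}.$$

### 4.2 Discussion

Suppose a method guarantees accuracy $\varepsilon\le c_0W/2$. By part (a),
$$Q\ge\min\Big\{\sqrt{\frac{c_0\kappa}{\log(nNQ)}},\ \frac{c_0nW}{2\varepsilon}\Big\}.$$
With Theorem 2, this shows that the optimal number of calls under a polynomial sample budget is
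$$\tilde\Theta\big(\min\{\sqrt{nW/\alpha},\ nW/\varepsilon\}\big).$$

If $J\le N$ and $n+J\le c_0\kappa$, part (b) gives $N\ge c_0nW/(4\varepsilon)$, however many calls are made. For $\alpha\le c_0W/2$, this class contains every single-generator method. It also contains Algorithm 1 when $\Lambda$ is at most a small multiple of $\sqrt\kappa$, since then $J=O(\sqrt\kappa\Lambda)\le c_0\kappa/2$. In this regime one algorithm is near-optimal in both resources.

The results have limitations:

- We do not count arithmetic, or the samples used inside the solver.
- Optimality is in terms of a bound $W$ on expected hypervolume. In the hard instances, $W$ is much smaller than the box volume $C^M$.
- Unlike HVFT, the accelerated iterates need not improve $G$ monotonically.
- The objective guarantee of Theorem 2 is for the mixture. With an exact solver, (4) below transfers it to the last generator using $\tilde O(\sqrt\kappa)$ calls, but with $\tilde O(\kappa)$ times as many samples.
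- The constants are not optimized, and we report no experiments.

## 5 Conclusion

The curvature of expected hypervolume is large only where its linearization far exceeds the largest attainable value. Truncating the linearization reduces the guaranteed number of fine-tuning calls from $\tilde O(n^2W/\alpha)$ to $\tilde O(\sqrt{nW/\alpha})$. The gain persists with sampled rewards and an approximate solver, and the call bound of Theorem 2 is optimal up to logarithms.

## Appendix A: Theory

Appendix A.1 proves the curvature bounds, and A.2 records consequences of the KL penalty. Appendix A.3 analyzes one iteration. Appendix A.4 proves Theorems 1 and 2, and A.5 proves Theorem 3.

For $s,t\in[0,1]$, write
$$\psi=-\phi'',\qquad T_t(s)=\phi(t)+\phi'(t)(s-t),\qquad D(s,t)=T_t(s)-\phi(s),\qquad h(s,t)=(\sqrt s-\sqrt t)^2.$$
The function $\psi(t)=n(n-1)(1-t)^{n-2}$ is nonincreasing, and
$$t\psi(t)=n\Pr(\mathrm{Bin}(n-1,t)=1)\le n\phi(t).\tag{1}$$

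By concavity, $D\ge0$ and $0\le T_t(0)\le\phi(t)$. Also $T_t(s)\le T_t(1)\le n$. We have
$$a_p=\int T_{S_p(u)}(0)\,du+f_p,\qquad\langle a_p,q\rangle=\int T_{S_p(u)}(S_q(u))\,du .$$
A single design $x$ has hypervolume $F(\delta_x)\le W$. Hence $\int S_q\,du\le W$ and $0\le f_p\le nW$. It follows that $0\le a_p\le2nW$ and that $a_p$ has oscillation at most $nW$.

We use the standard bound $H^2(p,q)\le\min\{2,\mathrm{KL}(p\|q)\}$. For bounded $g\ge0$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\langle g,p\rangle}-\sqrt{\langle g,q\rangle}\big|\le\sqrt{\|g\|_\infty}\,H(p,q).\tag{2}$$
In particular, $h(S_p(u),S_q(u))\le H^2(p,q)$ for every $u$.

### A.1 Curvature of expected hypervolume

**Lemma 1 (Square-root regularity).** *For $s,s',t\in[0,1]$,*
$$\big(\sqrt{D(s,t)}-\sqrt{D(s',t)}\big)^2\le2n\,\phi(\max\{s,s'\})\,h(s,s').$$

*Proof.* Let $d=\partial_sD(s,t)=\phi'(t)-\phi'(s)$. We claim that $sd^2\le2n\phi(s)D(s,t)$.

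If $s<t$, then
$$\tfrac12d^2=\int_s^t(\phi'(z)-\phi'(t))\psi(z)\,dz\le\psi(s)D(s,t),$$
and (1) gives the claim.

If $s>t$, convexity of $\phi'$ gives both
$$D(s,t)=\int_t^s(\phi'(t)-\phi'(z))\,dz\ge\frac{(s-t)d}2\qquad\text{and}\qquad\frac d{s-t}\le\frac{\phi'(0)-\phi'(s)}s\le\frac{n\phi(s)}s.$$
Together these give the claim.

Thus the continuous function $z\mapsto\sqrt{D(z^2,t)}$ has derivative at most $\sqrt{2n\phi(z^2)}$ in absolute value whenever $z^2\ne t$. Integrate between $\sqrt s$ and $\sqrt{s'}$. ∎

**Lemma 2 (Self-bounded momentum error).** *Let $\theta\in(0,1)$, $x,s_0,s\in[0,1]$ and $y=(1-\theta)x+\theta s_0$. Then*
$$E(s):=(1-\theta)\phi(x)+\theta T_y(s)-\phi\big((1-\theta)x+\theta s\big)\le8n\theta^2h(s,s_0)\big(\phi(y)+T_y(s)\big).$$

*Proof.* Write $h=h(s,s_0)$ and $x'=(1-\theta)x+\theta s$. Since $T_y$ is affine,
$$E(s)=D(x',y)-(1-\theta)D(x,y).$$

*Case 1: $s\ge s_0/2$ and $n\theta(s_0-s)\le1$.* Put $\chi=\phi+\phi'$. By (1), $\psi(t)=(n-1)\phi'(t)+t\psi(t)\le n\chi(t)$. Hence $\chi'\ge-n\chi$, and so $\chi(t)\le e\chi(y)$ for $y-1/n\le t\le y$. As $\psi$ is nonincreasing and $x'\ge y-1/n$, we get $\psi\le en\chi(y)$ between $x'$ and $y$. Therefore
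$$E(s)\le D(x',y)\le\tfrac e2n\chi(y)\theta^2(s-s_0)^2\le\tfrac e2(1+\sqrt2)^2\,n\theta^2h\,s\chi(y).$$
The constant is below $8$, and $s\chi(y)\le\phi(y)+T_y(s)$.

In the remaining cases $s<s_0$. Put $x_-=(1-\theta)x$ and $b(t)=T_t(0)$. Then
$$\phi(x_-)=(1-\theta)T_{x_-}(x)+\theta b(x_-)\ge(1-\theta)\phi(x)+\theta b(x_-),$$
so $E(0)\le\theta(b(y)-b(x_-))$. We have $0\le b\le\phi$, $b'(t)=t\psi(t)\le n\phi(t)$ and $y-x_-=\theta s_0$. Thus $E(0)\le\theta\phi(y)\min\{1,n\theta s_0\}$. Since $E$ is convex and $E(s_0)\le0$,
$$E(s)\le\frac{s_0-s}{s_0}\,\theta\phi(y)\min\{1,n\theta s_0\}.$$

*Case 2: $s<s_0/2$.* Then $s_0-s\le6h$, so $E(s)\le6n\theta^2h\,\phi(y)$.

*Case 3: $n\theta(s_0-s)>1$.* Then $E(s)\le n\theta^2\phi(y)(s_0-s)^2/s_0\le4n\theta^2h\,\phi(y)$. ∎

*Proof of Proposition 1.* Lemma 1 with $s'=t$ gives $D(s,t)\le2n(\phi(s)+\phi(t))h(s,t)$. Take $(s,t)=(S_q(u),S_p(u))$, bound $h$ by $H^2(p,q)$, and integrate to get (i). For (ii), integrate Lemma 2 in the same way with $(x,s_0,s)=(S_\mu(u),S_q(u),S_{q'}(u))$. ∎

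### A.2 KL regularization and the optimality gap

Let $U[g]=\alpha\log\mathbb E_{p_0}e^{g/\alpha}$. Whenever $\mathrm{KL}(q\|p_0)<\infty$, the Gibbs identity states that
$$\langle g,q\rangle-\alpha\mathrm{KL}(q\|p_0)=U[g]-\alpha\mathrm{KL}(q\|\pi[g]).\tag{3}$$
Write $\pi_k=\pi[g_k]$, $a^\star=a_{p^\star}$ and
$$\mathcal D(q)=\langle a^\star,q\rangle-F(q)=\int D(S_q,S_{p^\star})\,du .$$

**Lemma 3 (Gap identities).** *We have $p^\star=\pi[a^\star]$ and $U[a^\star]=G^\star$. Consequently $G^\star-G(q)=\alpha\mathrm{KL}(q\|p^\star)+\mathcal D(q)$. For every $k$,*
$$U[g_k]\ge G^\star+\alpha\mathrm{KL}(p^\star\|\pi_k),\qquad G^\star-G(\pi_k)\le10\kappa\alpha\,\mathrm{KL}(p^\star\|\pi_k).\tag{4}$$

*Proof.* Let $\mathrm{KL}(q\|p_0)<\infty$ and $t\in(0,1]$. Optimality of $p^\star$ and convexity of KL give
$$F((1-t)p^\star+tq)-F(p^\star)\le\alpha t\big[\mathrm{KL}(q\|p_0)-\mathrm{KL}(p^\star\|p_0)\big].$$
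Divide by $t$ and let $t\downarrow0$. This shows that $\langle a^\star,q\rangle-\alpha\mathrm{KL}(q\|p_0)\le G^\star$, with equality at $q=p^\star$. The first claims follow from (3).

Each $g_k$ is a convex combination of tangent rewards and the constant $W$. Hence $\langle g_k,p^\star\rangle\ge F(p^\star)$, and (3) gives the first inequality in (4).

Both $g_k$ and $a^\star$ have oscillation at most $nW$, so $z=d\pi_k/dp^\star$ satisfies $|\log z|\le2\kappa$. From $t\coth t\le1+|t|$ we get $(z-1)\log z\le(4+|\log z|)(\sqrt z-1)^2$. Therefore
$$\mathrm{KL}(\pi_k\|p^\star)\le\int(z-1)\log z\,dp^\star\le(4+2\kappa)H^2(\pi_k,p^\star).$$
Proposition 1(i) gives $\mathcal D(\pi_k)\le4\kappa\alpha H^2(\pi_k,p^\star)$. The second inequality in (4) follows because $\kappa\ge1$ and $H^2(\pi_k,p^\star)\le\mathrm{KL}(p^\star\|\pi_k)$. ∎

### A.3 Bounding the error of one iteration

We use the parameters of Theorem 2, or those of Theorem 1 for the exact version. Note that $\gamma\le\theta\le1/34$ and $\gamma\le1/n$.

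**Lemma 4 (Line search).** *In iteration $k$, put $A=\langle a,q_{k+1}\rangle$. With probability at least $1-\gamma$, and always in the exact version,*
$$c<1\ \Rightarrow\ A\ge W,\qquad c>0\ \Rightarrow\ A\le11W.\tag{5}$$

*Proof.* Let $\bar a(c)=\langle a,\pi[g^c]\rangle$. The tilt requested by a test at $c=j/L$ is proportional to $(W+a)\pi[g^c]$. Under it, the mean of $W/(W+a)\in[0,1]$ is exactly $W/(W+\bar a(c))$.

By Pinsker's inequality, solver error changes this mean by at most $\sqrt{\zeta/2}\le1/24$. By Hoeffding's inequality, sampling error exceeds $1/24$ with conditional probability at most $2e^{-\lambda/288}\le\gamma/\ell$. So with probability at least $1-\gamma$, all tests are accurate to $1/12$. Then a high label implies $\bar a\ge2W$, and a low label implies $\bar a\le5W$.

Rewards at adjacent grid points differ by a function of oscillation at most $\theta nW/L\le\theta\alpha$. The corresponding values of $\bar a$ therefore differ by a factor of at most $e^\theta\le2$. Hence the selected $c$ satisfies $\bar a(c)\ge2W$ if $c<1$, and $\bar a(c)\le10W$ if $c>0$.

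Finally, (2) gives $|\sqrt A-\sqrt{\bar a(c)}|\le\sqrt{2nW\zeta}\le0.12\sqrt W$, which implies (5). ∎

Put $\tau=\gamma/\theta$ and $e_k(u)=\mathbf 1\{h(S_{\hat q_k}(u),S_{q_k}(u))>\tau\}$.

**Lemma 5 (Batch error).** $\mathbb E\int e_k\,du\le BWe^{-\lambda/2}$.

*Proof.* Condition on $q_k$, fix $u$, and put $s=S_{q_k}(u)$. Then $BS_{\hat q_k}(u)\sim\mathrm{Bin}(B,s)$. The binary KL divergence dominates $h$, so Chernoff's bound gives $\Pr(e_k(u)=1)\le2e^{-B\tau}\le2e^{-\lambda}$.

We also have $\Pr(e_k(u)=1)\le B^2s^2/2$. This is trivial for $s>\tau$, because $B\tau\ge2$. For $s\le\tau$, the event forces $S_{\hat q_k}(u)>\tau$ and hence at least two successes.

The geometric mean of the two bounds is $Bse^{-\lambda/2}$. Integrate, using $\int S_{q_k}\,du\le W$. ∎

Define $R_0=0$, $R_{k+1}=(1-\theta)R_k+\theta\,\mathrm{KL}(q_{k+1}\|p_0)$, and the potential
$$\Gamma_k=U[g_k]-F(\mu_k)+\alpha R_k .$$
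All terms are bounded, by (3) and boundedness of the rewards. Also $\Gamma_0\le W$, and $R_k\ge\mathrm{KL}(\bar q_k\|p_0)$ by convexity.

**Lemma 6 (One-step bound).** *We have $\mathbb E\Gamma_{k+1}\le(1-\theta)\mathbb E\Gamma_k+1156\,\theta nW\gamma$. In the exact version, $\Gamma_{k+1}\le(1-\theta)\Gamma_k$.*

*Proof.* Let $\mathcal F$ be the history after $q_{k+1}$ is returned and before $\hat q_{k+1}$ is drawn. Write $H^2=H^2(q_{k+1},q_k)$ and
$$\Psi=\theta^{-1}\,\mathbb E\big[F(\mu_{k+1})-(1-\theta)F(\mu_k)\mid\mathcal F\big].$$
Since $F$ is concave and nonnegative, $\Psi\ge0$.

*Progress of the archive.* Apply Lemma 2 with $(x,s_0,s)=(S_{\mu_k}(u),S_{\hat q_k}(u),S_{\hat q_{k+1}}(u))$, so that $y=S_{\nu_k}(u)$. The triangle inequality for $\sqrt h$ gives
$$h(s,s_0)\le3\big(H^2+2\tau+e_k(u)+e_{k+1}(u)\big).$$
The weight $\phi(y)+T_y(s)$ is at most $2n$ pointwise. Its integral is at most $W+\langle a,\hat q_{k+1}\rangle$, which has conditional mean $W+A$. Integrating and conditioning on $\mathcal F$ yields
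$$\Psi\ge A-\delta(W+A)-\xi,\tag{6}$$
where
$$\delta=24n\theta(H^2+2\tau),\qquad\xi=48n^2\theta\,\mathbb E\Big[\int(e_k+e_{k+1})\,du\,\Big|\,\mathcal F\Big].$$

*Effect of truncation.* We claim that
$$cA+(1-c)W-\Psi\le12\delta W+\xi+2nW\,\mathbf 1\{(5)\text{ fails}\}.\tag{7}$$
If (5) fails, this follows from $A\le2nW$ and $\Psi\ge0$. Suppose that (5) holds.

- If $c>0$, then $cA+(1-c)W\le A\le11W$, and (6) gives the claim.
- If $c=0$ and $\delta\le1$, then $A\ge W$, and (6) gives $\Psi\ge W-2\delta W-\xi$.
- If $c=0$ and $\delta>1$, then $W-\Psi\le W\le\delta W$.

*Progress of the upper bound.* Apply (3) at $q_{k+1}$, first with $g_{k+1}$ and then with $g_k$:
$$U[g_{k+1}]\le\alpha\zeta+(1-\theta)\big(U[g_k]-\alpha\mathrm{KL}(q_{k+1}\|\pi_k)\big)+\theta\big(cA+(1-c)W-\alpha\mathrm{KL}(q_{k+1}\|p_0)\big).$$
The triangle inequality for $H$ gives $H^2\le2\mathrm{KL}(q_{k+1}\|\pi_k)+2\zeta$. Since $1-\theta\ge1/2$,
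$$\mathbb E[\Gamma_{k+1}\mid\mathcal F]\le(1-\theta)\Gamma_k+\theta\big(cA+(1-c)W-\Psi\big)-\tfrac\alpha4H^2+\tfrac32\alpha\zeta .$$

*Collecting terms.* Substitute (7) and take expectations. Five error terms appear.

1. The term $(288nW\theta^2-\alpha/4)H^2$ is nonpositive if $\theta=1/(34\sqrt\kappa)$. Otherwise $\theta=\gamma$, and it is at most $576\,\theta nW\gamma$ because $H^2\le2$.
2. The term from $\tau$ is $576nW\theta^2\tau=576\,\theta nW\gamma$.
3. Lemma 5, with $B\le2\lambda\theta/\gamma$ and $n\le1/\gamma$, gives $\theta\,\mathbb E\xi\le\theta nW\gamma^{-2}\lambda e^{-\lambda/2}\le\theta nW\gamma$.
4. By Lemma 4, failure of (5) contributes at most $2\theta nW\gamma$.
5. Since $1/\kappa\le34\theta$, we have $\frac32\alpha\zeta\le\theta nW\gamma$.

These sum to at most $1156\,\theta nW\gamma$. In the exact version we may take $\tau=\xi=\zeta=0$, and (5) always holds. Only the nonpositive first term remains. ∎

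### A.4 Convergence of A-HVFT

*Proof of Theorem 1.* In the exact version, $\mu_k=\bar q_k$ and $q_k=\pi_k$. Lemmas 3 and 6 give
$$\alpha\mathrm{KL}(p^\star\|q_k)+G^\star-G(\bar q_k)\le\Gamma_k\le(1-\theta)^kW.$$
The bound on $G^\star-G(q_k)$ follows from (4). ∎

With sampling, $\Gamma_K$ measures the quality of the archive. We must transfer this to the mixture, whose components were chosen using that same archive.

**Lemma 7 (From archive to mixture).** $\mathbb E\mathcal D(\bar q_K)\le2\,\mathbb E\mathcal D(\mu_K)+16nW\gamma$.

*Proof.* Fix $u$ and list the archived samples in the order drawn. Let $I_i$ indicate that the objective vector of sample $i$ dominates $u$, and let $s_i$ be the mean of $I_i$ given the past. Then
$$X:=S_{\mu_K}(u)=\sum_i\omega_iI_i,\qquad Y:=S_{\bar q_K}(u)=\sum_i\omega_is_i,$$
with deterministic weights $\omega_i$. Since $(1-\theta)^K\le\gamma\le\theta$, every weight satisfies $\omega_i\le\theta/B\le\gamma/\lambda$.

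The partial sums $Y_i=\sum_{j\le i}\omega_js_j$ are predictable. For $v>0$, the martingale sum $\sum_i\omega_i(I_i-s_i)\mathbf 1\{Y_i\le v\}$ equals $X-Y$ on the event $\{Y\le v\}$. Orthogonality of its increments gives
$$\mathbb E\big[(X-Y)^2\mathbf 1\{Y\le v\}\big]\le\frac\gamma\lambda\,\mathbb E\min\{Y,v\}.$$

Let $v_j=2^j/n$ for $0\le j\le\lceil\log_2n\rceil$. There are at most $\lambda$ such levels. Using $h(X,Y)\le(X-Y)^2/\max\{X,Y\}$ and $\phi(t)\le\min\{nt,1\}$,
$$Z:=\phi(\max\{X,Y\})h(X,Y)\le(X-Y)^2\min\{n,1/Y\}\le\sum_j\frac2{v_j}(X-Y)^2\mathbf 1\{Y\le v_j\}.$$
Hence $\mathbb EZ\le2\gamma\,\mathbb E\min\{nY,1\}\le4\gamma\,\mathbb E\phi(Y)$.

By Lemma 1, $D(Y,t)\le2D(X,t)+4nZ$. Take $t=S_{p^\star}(u)$, integrate, and use $F(\bar q_K)\le W$. ∎

*Proof of Theorem 2.* Iterating Lemma 6 gives
$$\mathbb E\Gamma_K\le\gamma W+1156nW\gamma\le1157nW\gamma .$$
The mixture weights are deterministic, so $\mathbb E\langle a^\star,\mu_K\rangle=\mathbb E\langle a^\star,\bar q_K\rangle$. Write $F(\mu_K)=\langle a^\star,\mu_K\rangle-\mathcal D(\mu_K)$. Then (4), the bound $R_K\ge\mathrm{KL}(\bar q_K\|p_0)$, and (3) with $g=a^\star$ give
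$$\mathbb E\Gamma_K\ge\mathbb E\big[\alpha\mathrm{KL}(p^\star\|\pi_K)+\alpha\mathrm{KL}(\bar q_K\|p^\star)+\mathcal D(\mu_K)\big].$$
All three terms are nonnegative, which proves the KL bound. By Lemmas 3 and 7,
$$\mathbb E[G^\star-G(\bar q_K)]\le2\,\mathbb E\Gamma_K+16nW\gamma\le2330\,nW\gamma\le\varepsilon .$$

There are at most $K(\ell+1)$ calls and $(K+1)B+K\ell\lambda$ samples. The stated bounds follow from $K=O(\Lambda/\theta)$, $\ell,\lambda=O(\Lambda)$ and $\theta\ge\gamma$. ∎

### A.5 Proof of the lower bounds

**The instances.** Let $\mathcal X=\{0,1,\dots,m\}$, $v=W/\min\{m,n\}$ and $\mathbf r^{\rm ref}=\mathbf r(0)=0$. For $i\ge1$, put $\mathbf r(i)=\sqrt v\,(\beta^i,\beta^{-i})$ with $\beta>1$.

Box $i$ has area $v$, and it meets the union of the earlier boxes in area at most $v/\beta$. So $d$ distinct nonzero designs have hypervolume between $(1-1/\beta)vd$ and $vd$. Therefore
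$$F^\circ-W/\beta\le F\le F^\circ\le W,\qquad\text{where }F^\circ(p)=v\sum_{i=1}^m\phi(p(i)).$$

We bound the optimality gap with $F^\circ$ in place of $F$, for every method, on average over a prior on $p_0$. These bounds do not depend on $\beta$, and the true gap is smaller by at most $W/\beta$. Fixing $\beta$ large enough in advance loses at most a factor of two.

*Proof of Theorem 3(a).* Put
$$m=32(Q+1),\qquad\bar m=\max\{m,n\},\qquad\Delta=\log(100N\bar m^2).$$
For small $c_0$, the hypothesis gives $200m^2\Delta\le\kappa$. Draw $\vartheta_1,\dots,\vartheta_m$ independently from the exponential distribution with mean $m\Delta$. Let $p_0$ give unnormalized weight $1$ to design $0$ and weight $e^{-\vartheta_i}/\bar m$ to design $i$. Regard $p_0$ as the result of an initial call with reward zero.

*Step 1: each call discloses few designs.* Initially, designs $1,\dots,m$ are *hidden*. At a call with reward $g$, give each hidden design $i$ the score $g(i)/\alpha-\vartheta_i$. *Disclose* every hidden design whose score is within $\Delta$ of the largest hidden score, together with its value $\vartheta_i$. A design that stays hidden has probability at most $e^{-\Delta}$ under $\pi[g]$.

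Consider a censored run in which each returned generator is conditioned on the designs that are not hidden just after its call. These generators depend only on disclosed information.

In this run, given the history and all disclosures, the hidden $\vartheta_i$ are independent exponentials conditioned to exceed known thresholds. To see this inductively, condition at a new call on the identity and value of the top-scoring hidden design. This constrains every other hidden $\vartheta_i$ only to exceed the value $t_i$ that would tie the top score. Design $i$ is then disclosed exactly when $\vartheta_i\le t_i+\Delta$, so the property is preserved.

By memorylessness, each such disclosure has conditional probability at most $\Delta/(m\Delta)=1/m$. A call therefore discloses at most two designs in expectation. By Markov's inequality, at most $m/2$ designs are ever disclosed, with probability at least $7/8$.

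The true and censored runs can be coupled to agree except with probability $Nme^{-\Delta}\le1/8$. So there is an event $\mathcal E$ of probability at least $3/4$ on which the true output satisfies $\bar q(i)\le e^{-\Delta}$ for all but at most $m/2$ nonzero designs.

*Step 2: half of the designs do not suffice.* Let $q(i)=1/\bar m$ for $i\ge1$, with the remaining mass on $0$. On $\mathcal E$, Jensen's inequality gives
$$F^\circ(\bar q)\le\frac{vm}2\,\phi(2/m)+vmn\,e^{-\Delta}.$$
The last term equals $W\bar me^{-\Delta}\le nW/(200\bar m)$. We claim that
$$F^\circ(q)-\frac{vm}2\,\phi(2/m)\ge\frac{nW}{30\bar m}.$$

If $m\le n$, the left side is at least $W(1-1/e-1/2)\ge W/30$.

If $m>n$, put $t=1-1/m$. For $j<n$ we have $t^j\ge1/e$ and $1-t^j\ge jt^j/m$. The left side equals
$$\frac Wn\sum_{j=0}^{n-1}\big[t^j-(1-2/m)^j\big]\ge\frac Wn\sum_{j=0}^{n-1}t^j(1-t^j)\ge\frac{W(n-1)}{2e^2m}\ge\frac{nW}{30m}.$$

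*Step 3: the comparator has a small penalty.* The normalizing constant of $p_0$ is at most $1+m/\bar m$. Hence $\mathrm{KL}(q\|p_0)\le(m+\sum_i\vartheta_i)/\bar m$, and
$$\alpha\,\mathbb E\,\mathrm{KL}(q\|p_0)\le\frac{2\alpha m^2\Delta}{\bar m}\le\frac{nW}{100\bar m}.$$
The gap is nonnegative, and it is at least $F^\circ(q)-F^\circ(\bar q)-\alpha\mathrm{KL}(q\|p_0)$. Its expectation is therefore at least
$$\frac{nW}{\bar m}\Big[\frac34\Big(\frac1{30}-\frac1{200}\Big)-\frac1{100}\Big]\ge\frac{nW}{100\bar m}.$$
Since $\bar m\le64(n+Q)$, part (a) follows. ∎

*Proof of Theorem 3(b).* Put $m=8(n+J)$ and $\delta=\sqrt{m/(m+2N)}$. For small $c_0$, we have $400m\le\kappa$. Draw $\sigma$ uniformly from $\{0,1\}^m$. Let $p_0^\sigma(0)=0$ and $p_0^\sigma(i)\propto e^{\delta\sigma_i}$ for $i\ge1$.

Let $P_\sigma$ be the law of the transcript, including the method's internal randomness. A transcript fixes the rewards and weights of the output. Together with $\sigma$, it determines the output distribution $\bar q^\sigma$.

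*Step 1: neighboring instances are hard to distinguish.* Let $\sigma^{(i)}$ be $\sigma$ with bit $i$ flipped. If $z,z'$ are the tilts by one reward under $\sigma,\sigma^{(i)}$, then
$$\mathrm{KL}(z\|z')=\log\big(1+(e^{\pm\delta}-1)z(i)\big)\mp\delta z(i)\le\delta^2z(i).$$
The chain rule gives $\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^{(i)}})\le\delta^2N$. By Pinsker's and Jensen's inequalities, the average over $i$ of $\|P_\sigma-P_{\sigma^{(i)}}\|_{\rm TV}$ is at most $\sqrt{\delta^2N/(2m)}\le1/2$.

*Step 2: one transcript cannot suit both neighbors.* Under $\sigma$, call $i$ *heavy* if some output component gives it probability above $1/2$. Call it *off* if $|m\bar q^\sigma(i)-1|\ge\delta/5$. At most $J\le m/8$ designs are heavy.

Fix a transcript and suppose $\sigma_i=0$. For each output component, with $z,z'$ as above,
$$z'(i)-z(i)=(e^\delta-1)\,z(i)\,(1-z'(i)).$$
If $i$ is not heavy under $\sigma^{(i)}$, this gives $\bar q^{\sigma^{(i)}}(i)\ge(1+\delta/2)\bar q^\sigma(i)$. Since $(1+\delta/2)(1-\delta/5)\ge1+\delta/5$, design $i$ is then off under one of the two instances.

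So on every transcript, $i$ is heavy or off under at least one of $\sigma$ and $\sigma^{(i)}$. The probabilities of these two events, under their respective laws, sum to at least $1-\|P_\sigma-P_{\sigma^{(i)}}\|_{\rm TV}$. By Step 1, the expected number of heavy or off designs is at least $m/4$. The expected number of off designs is thus at least $m/8$.

*Step 3: off designs are costly.* Let $q$ be uniform on $\{1,\dots,m\}$. The linear terms cancel, so
$$F^\circ(q)-F^\circ(\bar q)=\frac Wn\sum_{i=1}^mD(\bar q(i),1/m).$$
Since $m\ge8n$, we have $\psi\ge n^2/4$ on $[0,2/m]$. Also, $D(s,1/m)$ grows as $s$ moves away from $1/m$. Each off design therefore has $D(\bar q(i),1/m)\ge n^2\delta^2/(200m^2)$.

Hoeffding's lemma gives $\mathrm{KL}(q\|p_0^\sigma)\le\delta^2/8$. The expected gap is at least
$$\frac{nW\delta^2}{1600\,m}-\frac{\alpha\delta^2}8\ge\frac{nW\delta^2}{3200\,m}=\frac{nW}{3200\,(m+2N)},$$
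which proves part (b). ∎
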